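\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lm}{\mathrm{L}^\alpha}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}_1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gen}{gen}
\allowdisplaybreaks

\title{The Exact Generalization Error of Heavy-Tailed SGD\\ on Generic Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that the generalization error of stochastic gradient descent (SGD) depends non-monotonically on the tail-index $\alpha$ of its noise. For non-convex losses, the available explanations are upper bounds. They diverge as the noise vanishes, and they leave the behavior of the error itself open. In this paper we compute the error. We consider smooth losses with weight decay whose population risk is Morse--Smale, which is a generic condition. For every $\alpha\in(0,2)$, we prove that the $\alpha$-stable model of SGD is Wasserstein stable at rate $1/n$, with a constant that is independent of the time, the noise scale and the step-size. This property separates heavy tails from Gaussian noise, for which the same multi-well problems generically produce an error of order at least $n^{-1/2}$ at some times and noise scales. We then prove that the generalization error equals $(\Gamma(\alpha)+o(1))/n$ for an explicit function $\Gamma$, when $n$ grows and the noise vanishes at any relative speed. Two wells already give a U-shaped $\Gamma$, with an optimal tail-index determined by the ratio of their widths. With more wells, $\Gamma$ can approximate every continuous function.
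\end{abstract}

\section{Introduction}

Supervised learning is commonly posed as the minimization of a \emph{population risk}
\[
F(\theta):=\E_{x\sim\mathcal D}[f(\theta,x)],\qquad \theta\in\R^d,
\]
where $f$ is a loss and $\mathcal D$ is a distribution on a data space $\mathcal X$. The learner only sees an i.i.d.\ sample $X_n=(x_1,\dots,x_n)$, and typically runs SGD on the \emph{empirical risk}
\[
\hat F(\theta,X_n):=\frac1n\sum_{i=1}^n f(\theta,x_i).
\]
The fluctuations of SGD can be heavy-tailed \cite{SSG,GSZ}. A standard model for this regime is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+\sigma\,d\Lm_t ,
\end{equation}
where $\Lm$ is an $\alpha$-stable L\'evy process and $\sigma>0$ is the noise scale. Smaller $\alpha$ means heavier tails, and $\alpha=2$ is Langevin dynamics. The basic question about this model is how the generalization error depends on $\alpha$.

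\c{S}im\c{s}ekli et al.\ \cite{SSDE} proved a bound that improves with heavier tails, apart from a mutual information term. The experiments of Barsbey et al.\ \cite{Barsbey} pointed instead to a non-monotonic relation. Algorithmic stability gave bounds with this feature, first for least squares \cite{RajLS} and then, in the work of Raj, Zhu, G\"urb\"uzbalaban and \c{S}im\c{s}ekli \cite{Raj}, for dissipative non-convex losses. The latter paper, which is our starting point, proves for $\alpha\in(1,2)$ a time-uniform bound of order $1/n$ that contains a non-monotonic function of $\alpha$. Later works treated momentum \cite{Dang}, high-probability bounds \cite{DS} and differential privacy \cite{SGYZ,DGS}.

These results leave two gaps. First, a non-monotonic upper bound does not make the error non-monotonic. Second, on non-convex losses they draw stability from the noise, and they deteriorate as $\sigma\to0$. For instance, the bound in \cite{Raj} involves the inverse of a mixing rate, while moving between two wells takes a time of order $\sigma^{-\alpha}$. The pure-jump bounds in \cite{DS,DGS} contain explicit negative powers of $\sigma$. Yet small noise is the regime in which \eqref{eq:sde} concentrates near minima of the risk.

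We close both gaps for generic landscapes. Our contributions are the following.
\begin{itemize}
\item For Morse--Smale population risks and all $\alpha\in(0,2)$, we prove a Wasserstein stability bound $C/n$ that is uniform in time \emph{and in the noise scale} (Theorem~\ref{thm:stab}). For $\alpha=2$, no such bound holds on a generic problem with two or more wells (Proposition~\ref{prop:gauss}).
\item We determine the limit $\Gamma(\alpha)$ of $n$ times the generalization error (Theorem~\ref{thm:exact}). It is an average of Takeuchi's local criterion \cite{Takeuchi}, plus a global term that measures how one sample changes the probabilities of the wells.
\item We show that the non-monotonicity is real, and we find the optimal tail-index for a family of double wells (Corollary~\ref{cor:two}). We also show that the curve $\Gamma$ has no universal shape (Theorem~\ref{thm:any}).
\item We extend the stability bound and the formula to the Euler--Maruyama scheme, with no relation required between the step-size, the noise scale and $n$ (Theorem~\ref{thm:disc}).
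\end{itemize}

Our formula involves the Markov chain on the minima that describes \eqref{eq:sde} as $\sigma\to0$. This chain is due to Imkeller and Pavlyukevich \cite{IP} and H\"ogele and Pavlyukevich \cite{HP}, and it underlies the wide-minima theory of heavy-tailed SGD \cite{SSG,WR}. Those limit theorems concern one fixed landscape, so they do not resolve the effect of a perturbation of size $1/n$, which may be far smaller than any power of $\sigma$. We use their separation of large and small jumps. The main new ingredient is an $L^1$ bound on the Jacobian of a Morse--Smale gradient flow, uniform in time and over all small time-dependent perturbations (Lemma~\ref{lem:L1}). Its closest relative is the finite-volume property of autonomous flows studied by Harvey and Lawson \cite{HL}. We combine it with Ma\~n\'e's linear characterization of transversality \cite{Mane} and a coupling of Luo and Wang \cite{LW}.

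\section{Notations and Technical Background}

\textbf{Norms.} We write $\|\cdot\|$ for the Euclidean and operator norms, $B(y,\rho)$ for a closed ball, and $B_\rho=B(0,\rho)$. We set $\|g\|_{C^1(K)}=\sup_K\|g\|+\sup_K\|Dg\|$ and $\mu(h)=\int h\,d\mu$.

\textbf{Wasserstein distance.} The distance $\W(\mu,\hat\mu)$ is the infimum of $\E\|Y-\hat Y\|$ over couplings of $\mu$ and $\hat\mu$. It equals the supremum of $\mu(h)-\hat\mu(h)$ over bounded $1$-Lipschitz $h$, and it can be finite for laws without a mean.

\textbf{Algorithmic stability.} Let $\ell(\theta,x)$ be a loss that is $\mathcal L$-Lipschitz in $\theta$, with $\ell(0,\cdot)$ bounded. Let $R$ and $\hat R$ be its population and empirical risks. The generalization error is
\[
\gen_n(\alpha,\sigma,t):=\E\big[R(\theta_t)-\hat R(\theta_t,X_n)\big],\qquad t\in[0,\infty],
\]
where $t=\infty$ refers to the invariant law. Let $\hat\theta$ solve \eqref{eq:sde} with a second dataset $\hat X_n$. If $\hat X_n$ is obtained by resampling one point of $X_n$, the usual exchange argument \cite{BE,HRS} gives
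\begin{equation}\label{eq:exchange}
|\gen_n(\alpha,\sigma,t)|\le\mathcal L\;\E\,\W\big(\Law(\theta_t),\Law(\hat\theta_t)\big),
\end{equation}
where the laws are conditional on the data.

\textbf{L\'evy processes.} The process $\Lm$ is rotationally symmetric, with $\E e^{i\langle u,\Lm_t\rangle}=e^{-t\|u\|^\alpha}$. For $\alpha=2$ it is $\sqrt2$ times a Brownian motion. For $\alpha<2$ its L\'evy measure $\nu$ is a multiple of $\|z\|^{-d-\alpha}dz$, and the density of $\Lm_1$ is bounded \cite{BG} by a multiple of
\[
\bar q(z):=(1+\|z\|)^{-d-\alpha}.
\]

\textbf{Morse--Smale functions.} For a critical point $p$ of $F$, the stable manifold $W^s(p)$ and the unstable manifold $W^u(p)$ consist of the points that the flow $\dot\theta=-\nabla F(\theta)$ carries to $p$ as $t\to+\infty$ and $t\to-\infty$, respectively. The function $F$ is \emph{Morse--Smale} if its Hessian is invertible at every critical point and all stable and unstable manifolds meet transversally. The \emph{index} of $p$ is $\dim W^u(p)$. We refer to \cite{PdM} for these notions and for the inclination lemma.

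\section{Main Results}

We first state the stability bound, then the exact formula and its consequences for the tail-index. We next show that the bound fails for Gaussian noise, and we end with the discrete-time dynamics. Throughout, $\theta_0$ is independent of the data and the noise, and its law $\mu_0$ has a density bounded by a multiple of $\bar q$. A Gaussian initialization is an example.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
We have $f(\theta,x)=\frac m2\|\theta\|^2+f_0(\theta,x)$ with $m>0$. The function $f_0(0,\cdot)$ is bounded, and each $f_0(\cdot,x)$ is $C^3$ with its first three derivatives bounded by $L$. Moreover,
\begin{equation}\label{eq:far}
\lim_{\rho\to\infty}\ \limsup_{n\to\infty}\ \E\sup_{\|\theta\|\ge\rho}\big\|\nabla^2\hat F(\theta,X_n)-mI\big\|=0 .
\end{equation}
\end{assumption}

Condition \eqref{eq:far} says that weight decay dominates the curvature at infinity. It places no restriction on the landscape in a bounded region. It holds for any smooth model on a compact data space whose weights pass through a soft norm constraint $\theta\mapsto\theta/\sqrt{1+\|\theta\|^2/\rho^2}$. It also holds for a single neuron $f_0=\psi(\theta^\top a,y)$ when $a$ is bounded and has a density and $\psi''$ vanishes at infinity uniformly in $y$, because slabs form a VC class. The behavior at infinity is more restricted than in \cite{Raj}.

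\begin{assumption}\label{as:2}
The population risk $F$ is Morse--Smale.
\end{assumption}

All critical points and connecting orbits lie in $B_{L/m}$, so this is a condition on a compact set. It is open and dense among gradient systems \cite{Smale,PdM}. For $d=1$ it only asks that $F''\neq0$ at critical points.

\subsection{Continuous-Time Dynamics}

Below, $C$ may depend on $f$, $\mathcal D$, $\mu_0$ and $\alpha$. It never depends on $n$, $\sigma$ or $t$.

\begin{theorem}\label{thm:stab}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $\alpha\in(0,2)$. There are sets $\mathcal G_n\subset\mathcal X^n$ with $\Prob(X_n\notin\mathcal G_n)\le Ce^{-n/C}$ such that, for all $X_n,\hat X_n\in\mathcal G_n$,
\[
\sup_{0<\sigma\le1}\ \sup_{0\le t\le\infty}\W\big(\Law(\theta_t),\Law(\hat\theta_t)\big)\le C\,\big\|\nabla\hat F(\cdot,X_n)-\nabla\hat F(\cdot,\hat X_n)\big\|_\infty .
\]
\end{theorem}

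The set $\mathcal G_n$ consists of the datasets whose empirical risk lies in a fixed neighborhood of $F$, described in Appendix~\ref{ap:bg}. For datasets that differ in one point, the right-hand side is at most $2CL/n$. The mixing time, which diverges as $\sigma\to0$, does not appear.

\paragraph{Generalization Bound.} Two solutions with the same start and noise always stay within $2L/m$ of each other. Using this outside $\mathcal G_n$, and applying \eqref{eq:exchange}, we obtain the following.

\begin{corollary}\label{cor:gen}
In the setting of Theorem~\ref{thm:stab}, with $\ell$ bounded if $\alpha\le1$,
\[
\sup_{0<\sigma\le1}\ \sup_{0\le t\le\infty}|\gen_n(\alpha,\sigma,t)|\le C\mathcal L/n .
\]
\end{corollary}

One may take $\ell=f_0$. Then $R-\hat R=F-\hat F$, and no surrogate loss is involved.

\paragraph{The Exact Constant.} Let $p_1,\dots,p_J$ be the local minima of $F$, with Hessians $H_j$ and basins $\Omega_j=W^s(p_j)$. Let $\pi=\pi(F)$ be the invariant law of the Markov chain on $\{1,\dots,J\}$ with jump rates
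\begin{equation}\label{eq:rates}
\Lambda_{ij}=\int_{\Omega_j}\frac{dz}{\|z-p_i\|^{d+\alpha}},\qquad i\ne j .
\end{equation}
These objects are also defined for $F_{x,\epsilon}:=(1-\epsilon)F+\epsilon f(\cdot,x)$ when $\epsilon\ge0$ is small. The influence of a data point $x$ on the weight of the $j$-th well is
\[
\dot\pi_j(x):=\frac{d}{d\epsilon}\Big|_{\epsilon=0+}\pi_j(F_{x,\epsilon}).
\]

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:stab}, the derivatives $\dot\pi_j(x)$ exist and are bounded. Let $\ell$ be bounded and $C^1$ in $\theta$. For every positive sequence $\sigma_n\to0$ and all times $t_n\in[C\sigma_n^{-\alpha}\log n,\infty]$, we have $n\gen_n(\alpha,\sigma_n,t_n)\to\Gamma(\alpha)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\alpha):=\sum_{j=1}^J\pi_j\tau_j-\sum_{j=1}^J\Cov\big(\dot\pi_j(x),\ell(p_j,x)\big),\qquad
\tau_j:=\E\big[\nabla\ell(p_j,x)^\top H_j^{-1}\nabla f(p_j,x)\big].
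\end{equation}
\end{theorem}

The sequence $\sigma_n$ is arbitrary. In particular, $n\gen_n(\alpha,\sigma,\infty)$ is close to $\Gamma(\alpha)$ for every fixed small $\sigma$ and all large $n$. For $\ell=f_0$, the number $\tau_j$ is Takeuchi's trace $\operatorname{tr}(H_j^{-1}\Cov(\nabla f(p_j,x)))$, which measures overfitting inside one well. The second sum measures overfitting in the choice of the well. The tail-index enters only through \eqref{eq:rates}.

\paragraph{Dependence on the Tail-Index.} Let $d=1$, and let $F$ have two minima $p_1<p_2$ separated by a maximum $s$. Put $\beta=\log\frac{s-p_1}{p_2-s}$, and let $\dot\beta(x)$ be its derivative along $F_{x,\epsilon}$. Since $\Lambda_{12}=(s-p_1)^{-\alpha}/\alpha$ and $\Lambda_{21}=(p_2-s)^{-\alpha}/\alpha$, we have $\pi_1=(1+e^{-\alpha\beta})^{-1}$ and $\dot\pi_1=-\dot\pi_2=\alpha\pi_1\pi_2\dot\beta$. Substituting in \eqref{eq:Gamma} gives the next result.

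\begin{corollary}\label{cor:two}
For a double well, with $K:=\Cov(\dot\beta(x),\ell(p_1,x)-\ell(p_2,x))$,
\[
\Gamma(\alpha)=\frac{\tau_1+\tau_2e^{-\alpha\beta}}{1+e^{-\alpha\beta}}-\frac{K\alpha}{4\cosh^2(\alpha\beta/2)} .
\]
Let $u_*\approx1.543$ be the positive root of $u\tanh(u/2)=1$. If $\tau_1=\tau_2$, $K>0$ and $|\beta|>u_*/2$, then $\Gamma$ is strictly decreasing on $(0,\alpha_*)$ and strictly increasing on $(\alpha_*,2)$, where $\alpha_*=u_*/|\beta|$.
\end{corollary}

These conditions can be met with $\ell=f_0$, since the values and slopes of $f(\cdot,x)-F$ at $p_1,s,p_2$ can be arbitrary bounded centered variables. If one well is three times as wide as the other, then $\alpha_*\approx1.40$. Thus the U-shape suggested in \cite{Barsbey,RajLS,Raj} does occur for the error itself. It is, however, not a law.

\begin{theorem}\label{thm:any}
Let $I\subset(0,2)$ be a compact interval, let $\Gamma_*:I\to\R$ be continuous, and let $\epsilon>0$. There is a problem satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with $d=1$, $x$ uniform on $\{-1,1\}$ and $\ell=f_0$ bounded, for which $\sup_I|\Gamma-\Gamma_*|\le\epsilon$.
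\end{theorem}

Adding coordinates on which the loss is pure weight decay does not change the error. The same curves therefore occur in every dimension.

\subsection{Infeasibility of Uniform Stability for $\alpha=2$}

Let $s$ be a critical point of index one whose two outgoing flow lines end at different minima $p_i$ and $p_j$. We call $(p_i,s)$ an \emph{exit leading to} $p_j$, and $F(s)-F(p_i)$ its \emph{barrier}.

\begin{proposition}\label{prop:gauss}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $\ell$ is bounded. Suppose that the smallest barrier belongs to a single exit $(p_1,s)$, leading to $p_2$, that $\mu_0(\Omega_1)>0$, and that
$\Cov\big(f(s,x)-f(p_1,x),\,\ell(p_1,x)-\ell(p_2,x)\big)\ne0$. Then
\[
\liminf_{n\to\infty}\ \sqrt n\sup_{0<\sigma\le1}\ \sup_{t\ge0}|\gen_n(2,\sigma,t)|>0 .
\]
\end{proposition}

Gaussian noise selects wells by comparing values of $\hat F$ at resolution $\sigma^2$, so over exponentially long times it reacts to sampling fluctuations of size $n^{-1/2}$. Heavy-tailed noise selects them through \eqref{eq:rates}, which only involves the positions of minima and basins. This comparison concerns the generalization error and not the risk: heavy tails keep a positive weight on every local minimum.

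For $\alpha<2$, some non-degeneracy is also necessary. If $d=1$ and $F$ has one minimum and one point where $F'=F''=0\neq F'''$, then a tilt of size $\epsilon$ opens a well of width of order $\sqrt\epsilon$. By \eqref{eq:rates}, its limiting weight is of order $\epsilon^{\alpha/2}\gg\epsilon$.

\subsection{Discrete-Time Dynamics}

Consider the recursion
\begin{equation}\label{eq:euler}
\theta_{k+1}=\theta_k-\eta\nabla\hat F(\theta_k,X_n)+\sigma\eta^{1/\alpha}\xi_{k+1},
\end{equation}
where the $\xi_k$ are independent copies of $\Lm_1$. We identify step $k$ with time $t=k\eta$.

\begin{theorem}\label{thm:disc}
There is $\eta_0>0$ such that Theorem~\ref{thm:stab} and Corollary~\ref{cor:gen} hold for \eqref{eq:euler}, uniformly in $\eta\in(0,\eta_0]$. Theorem~\ref{thm:exact} holds for \eqref{eq:euler}, with the same $\Gamma$, along every sequence $\eta_n\to0$.
\end{theorem}

\section{Conclusion}

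On a generic landscape, heavy-tailed dynamics is stable at rate $1/n$ however small the noise and however long the run, while Gaussian dynamics is not. This uniformity allowed us to replace upper bounds by the leading term of the generalization error. The formula confirms that an intermediate tail-index can be optimal, and it shows that the best tail-index is a property of the problem.

\textbf{Future Directions:} Our constants come from compactness, so we do not control their dependence on $d$ or the sample size at which the asymptotics sets in. We also do not treat mini-batch noise or manifolds of minima. These are the natural next steps toward overparameterized models.

\newpage
\appendix
\section{Background on Flows and Markov Semigroups}\label{ap:bg}

Here $\alpha\in(0,2)$ is fixed, $b=-\nabla F$ and $L_1=m+L$. The constants $C<\infty$ and $\gamma\in(0,1)$ may change from line to line. Three small constants $\delta,r,\sigma_0\in(0,1)$ are chosen, in this order, in Lemma~\ref{lem:key}.

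\textbf{Drifts.} Set $\kappa=\alpha m/(32(d+1))$. Choose $\rho_1$ such that the $\limsup$ in \eqref{eq:far} at $\rho=\rho_1$ is at most $\kappa/4$. Then choose $\rho_0$ such that
\begin{equation}\label{eq:rho}
e^{-m}\rho_0\ge\rho_1+L+2,\qquad e^{-m}(e^\kappa-1)\rho_0\ge L+2,
\end{equation}
and let $B=B_{\rho_0}$. Let $\U$ be the convex set of $C^1$ fields $c(\theta)=-m\theta+c_0(\theta)$ with
\[
\|c_0\|_\infty,\ \|Dc_0\|_\infty\le L,\qquad \sup_{\|\theta\|\ge\rho_1}\|Dc_0\|\le\kappa/2,\qquad \|c-b\|_{C^1(B_{3\rho_0})}\le\delta .
\]
By Jensen's inequality, $b$ satisfies the middle condition with $\kappa/4$. Define $\mathcal G_n=\{X_n:-\nabla\hat F(\cdot,X_n)\in\U\}$. For the empirical drift, the last two quantities above change by at most $C/n$ when one sample changes. Their means are eventually below $\kappa/3$ and $\delta/2$, by \eqref{eq:far} and the uniform law of large numbers. McDiarmid's inequality gives $\Prob(X_n\notin\mathcal G_n)\le Ce^{-n/C}$.

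\textbf{Large and small jumps.} Let $\chi:\R^d\to[0,1]$ be smooth and radial, equal to $0$ on $B_{1/2}$ and to $1$ outside $B_1$. Write $\sigma^\alpha\chi(z/r)\nu(dz)=\lambda q(z)dz$ with $q$ a probability density. Then $q\le C\bar q$ does not depend on $\sigma$, and $\lambda$ is a constant multiple of $\sigma^\alpha$. The process $\sigma\Lm$ is the sum of \emph{large jumps}, with rate $\lambda$ and density $q$, and an independent symmetric L\'evy process $\omega$ whose jumps are at most $r$.

Let $\Psi_t$ be the flow of $d\theta=c(\theta)dt+d\omega$. After subtracting $\omega$ this is an ordinary differential equation, so $\Psi_t$ is a $C^1$ diffeomorphism. Let $A_{s,t}(w)$ be its Jacobian from time $s$ to time $t$ along the trajectory started at $w$. Then $\|A_{s,t}^{\pm1}\|\le e^{L_1(t-s)}$. The derivative of $\Psi_t(w)$ with respect to the drift, in the direction $g$, is
\begin{equation}\label{eq:Y}
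Y_t(w)=\int_0^tA_{s,t}(w)\,g(\Psi_s w)\,ds .
\end{equation}
For integers $k\le l\le t$, let $\Sigma_{k,t}=\sum_{i=k}^t\|A_{i,t}\|$; then $\Sigma_{k,t}\le\Sigma_{k,l}\Sigma_{l,t}$. For real $t$ we have $\|Y_t\|\le C\|g\|_\infty\Sigma_{0,\lfloor t\rfloor}$.

We call $[k,k+1]$ the $k$-th \emph{block} and set $\bar\omega_k=\sup_{0\le s\le1}\|\omega_{k+s}-\omega_k\|$. The block is \emph{quiet} if $\bar\omega_k\le\delta$ and \emph{loud} otherwise. Let $\mathcal Q_t$ be the event that the first $t$ blocks are quiet.

\textbf{Semigroups.} Let $P_t$ be the semigroup of $d\theta=c(\theta)dt+\sigma d\Lm$, and define
\[
S_t\phi(w)=e^{-\lambda t}\E\phi(\Psi_tw),\qquad Q\phi(w)=\int\phi(w+z)q(z)\,dz,\qquad [\phi]=\sup_{\|w-w'\|\le4L/m}|\phi(w)-\phi(w')| .
\]
Conditioning on the first or on the last large jump gives
\begin{equation}\label{eq:renew}
P_t=S_t+\lambda\int_0^tS_sQP_{t-s}\,ds=S_t+\lambda\int_0^tP_{t-s}QS_s\,ds .
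\end{equation}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:stab}}

We prove the bound for any $c,\hat c\in\U$. Hats refer to $\hat c$, and $\epsilon=\|\hat c-c\|_\infty$. For a density $u\le C\bar q$ and a bounded Lipschitz $\phi$, we claim that
\begin{equation}\label{eq:one}
\Big|\int u\,(\hat S_t-S_t)\phi\,dw\Big|\le C\epsilon\,e^{-\lambda t/2}\Lip(\phi).
\end{equation}
For $\sigma\le\sigma_0$, integrate \eqref{eq:Y} along the segment from $c$ to $\hat c$ and apply Lemma~\ref{lem:key}(iii). For $\sigma\in(\sigma_0,1]$, we run the proof with a smaller fixed $r$ for which $\lambda\ge8L_1$. Then \eqref{eq:one} follows from $\|Y_t\|\le\epsilon te^{L_1t}$.

Let $*$ denote convolution in time, with unit $\mathbf 1$. By \eqref{eq:renew}, $(\mathbf 1+\lambda\hat PQ)*\hat S=\hat P$ and $S*(\mathbf 1+\lambda QP)=P$. Therefore
\begin{equation}\label{eq:duhamel}
\hat P-P=(\mathbf 1+\lambda\hat PQ)*(\hat S-S)*(\mathbf 1+\lambda QP).
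\end{equation}
Apply this to a bounded $1$-Lipschitz $h$ and integrate against $\mu_0$. By Lemma~\ref{lem:jump}, the laws $\mu_0$ and $\mu_0\hat P_sQ$ have densities at most $C\bar q$, and $\Lip(QP_sh)\le Ce^{-\lambda s/C}$. By \eqref{eq:one}, the first two factors in \eqref{eq:duhamel}, evaluated at any time $s$ on a function $\phi$, contribute at most
\[
C\epsilon\Lip(\phi)\Big(e^{-\lambda s/2}+\int_0^s\lambda e^{-\lambda v/2}dv\Big)\le2C\epsilon\Lip(\phi).
\]
Hence
\[
|\mu_0\hat P_t(h)-\mu_0P_t(h)|\le C\epsilon\Big(1+\int_0^\infty\lambda e^{-\lambda s/C}ds\Big)\le C\epsilon .
\]
The case $t=\infty$ follows from Lemma~\ref{lem:jump}(iii). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

By Lemma~\ref{lem:jump}(iii), replacing $t_n$ by $\infty$ changes the error by $O(n^{-2})$. Let $\mu_c$ be the invariant law for the drift $c$, and set $T_c=\lambda\int_0^\infty S_t\,dt$ and $K_c=QT_c$. Letting $t\to\infty$ in \eqref{eq:renew} gives $\mu_cK_c=\mu_c$. Let $h$ be bounded and $C^1$ with bounded gradient. Lemma~\ref{lem:jump} gives $[K_c\phi]\le\gamma[\phi]$ and $\Lip(K_c^ih)\le C\gamma^i\Lip(h)$. Telescoping therefore yields
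\begin{equation}\label{eq:series}
\mu_{\hat c}(h)-\mu_c(h)=\sum_{i\ge0}\mu_{\hat c}Q\,(T_{\hat c}-T_c)\,K_c^ih .
\end{equation}

\textbf{Step 1: the limit law.} Let $\sigma_n\to0$, and let $c_n\in\U$ converge to $b$ in $C^1_{\rm loc}$. Write $\mathsf p(w)=p_j$ for $w\in\Omega_j$. The basins cover almost every point. Over time windows of bounded length, the random flow converges in probability to the gradient flow of $F$, in $C^1_{\rm loc}$.

Fix balls $O_j$ centered at $p_j$ on which $F$ is strongly convex. We may assume that $\delta$ is so small that quiet blocks map $O_j$ into itself, and that $r$ is less than half the radius of $O_j$. Let $t=v/\lambda$ with $v>0$ fixed. By Lemma~\ref{lem:noise}, $\Prob(\mathcal Q_{\lfloor t\rfloor})\to1$. A point $w\in\Omega_j$ enters $O_j$ within a bounded initial window, and is then in $O_j$ at all integer times up to $t$, with probability tending to one. Considering a long final window, we get, for every fixed $N$,
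\begin{equation}\label{eq:conv}
\sup_{t-N\le s\le t}\|\Psi_sw-\mathsf p(w)\|\to0\quad\text{in probability, for a.e. }w .
\end{equation}

Consequently, if $\phi_n$ are uniformly bounded and converge locally uniformly to a continuous $\phi$, then $T_{c_n}\phi_n\to\phi\circ\mathsf p$ almost everywhere. Since $q,\nabla q\in L^1$, it follows that $K_{c_n}\phi_n\to K_0\phi:=Q(\phi\circ\mathsf p)$ in $C^1_{\rm loc}$. In particular, $K_{c_n}^ih\to K_0^ih$ in $C^1_{\rm loc}$ for each $i$.

The laws $\mu_{c_n}$ are tight, and every limit point is $K_0$-invariant. It is thus carried by the minima and invariant for the matrix $\int_{\Omega_j}q(z-p_i)dz$. Off the diagonal, this matrix is proportional to \eqref{eq:rates}. Hence
\begin{equation}\label{eq:limitlaw}
\mu_{c_n}\Rightarrow\textstyle\sum_j\pi_j\delta_{p_j}.
\end{equation}
The same argument applies with $F_{x,\epsilon}$ in place of $F$ when $\epsilon$ is small.

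\textbf{Step 2: difference quotients converge.} Fix a bounded $C^1$ field $g$. Suppose in addition that $\hat c_n=c_n+\epsilon_ng\in\U$, with $\epsilon_n\downarrow0$. We show that
\begin{equation}\label{eq:resp}
\epsilon_n^{-1}\big(\mu_{\hat c_n}(h)-\mu_{c_n}(h)\big)\to\mathcal R(g,h),
\end{equation}
where the limit does not depend on the sequences $\sigma_n,\epsilon_n,c_n$.

Let $u_n\le C\bar q$ be the density of $\mu_{\hat c_n}Q$. By \eqref{eq:limitlaw}, it converges locally uniformly to $u=\sum_j\pi_jq(\cdot-p_j)$. Let $\phi_n=K_{c_n}^ih$ and $\phi=K_0^ih$. The $i$-th term of \eqref{eq:series}, divided by $\epsilon_n$, equals $\int_0^1\!\int_0^\infty e^{-v}I_n\,dv\,da$, where
\[
I_n=\int u_n(w)\,\E\big\langle\nabla\phi_n(\Psi_tw),Y_t(w)\big\rangle\,dw
\]
is computed with $t=v/\lambda$ and the drift $c_n+a\epsilon_ng$. Lemma~\ref{lem:key}(iii) gives $|I_n|\le C\gamma^ie^{v/2}$. By dominated convergence, we may fix $i$, $a$ and $v>0$. We now make three approximations.
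\begin{itemize}
\item Multiply $u_n$ by a continuous cutoff $\zeta$ that equals $1$ on $B_\rho$ and vanishes outside $B_{2\rho}$. By Lemma~\ref{lem:key}(iii), the error is $O(\rho^{-\alpha/2})$.
\item Restrict the expectation to $\mathcal Q=\mathcal Q_{\lfloor t\rfloor}$. By Lemma~\ref{lem:key}(ii), the error tends to $0$, because $\sigma_n^{2\alpha}t\to0$.
\item Remove the interval $[N,t-N]$ from the integral \eqref{eq:Y}. By Lemma~\ref{lem:key}(i), the error is at most $C_\rho\gamma^N$.
\end{itemize}
By \eqref{eq:conv} and bounded convergence, the contribution of $[t-N,t]$ tends to
\[
\sum_j\Big(\int_{\Omega_j}\zeta u\Big)\Big\langle\nabla\phi(p_j),\int_0^Ne^{-sH_j}g(p_j)\,ds\Big\rangle .
\]
The contribution of $[0,N]$ is
\[
\E\Big[1_{\mathcal Q}\int\big\langle\nabla(\phi_n\circ\Psi_t),\ \zeta u_ny_n\big\rangle dw\Big],\qquad y_n(w)=\int_0^NA_{0,s}^{-1}g(\Psi_sw)\,ds .
\]
The fields $y_n$ are bounded by a deterministic constant. They converge in probability, locally uniformly, to the continuous field $y$ given by the same formula for the gradient flow of $F$. On $\mathcal Q$, Lemma~\ref{lem:key}(i) bounds $\nabla(\phi_n\circ\Psi_t)$ in $L^1(B_{3\rho})$ by a constant. Up to an arbitrarily small error, we may therefore replace $\zeta u_ny_n$ by a fixed smooth field $Z$, supported in $B_{3\rho}$ and uniformly close to $\zeta uy$. After an integration by parts, \eqref{eq:conv} shows that the resulting expression tends to $-\int(\phi\circ\mathsf p)\operatorname{div}Z\,dw$.

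Thus, for every tolerance, $I_n$ is eventually within that tolerance of a number that does not depend on the sequences. This proves \eqref{eq:resp}.

\textbf{Step 3: identification of the limit.} Take $g_x=\nabla F-\nabla f(\cdot,x)$, $c_n=b$ and any $\epsilon_n\downarrow0$. Choose $\sigma_n$ so small that \eqref{eq:limitlaw}, tested on $h$, holds within $\epsilon_n^2$ for both $F$ and $F_{x,\epsilon_n}$. Then \eqref{eq:resp} shows that $\sum_j\pi_j(F_{x,\epsilon})h(p_j(F_{x,\epsilon}))$ has right derivative $\mathcal R(g_x,h)$ at $\epsilon=0$.

Taking $h=1$ near $p_j$ and $h=0$ near the other minima shows that $\dot\pi_j(x)$ exists. It is bounded by the estimate proved for Theorem~\ref{thm:stab}. By the implicit function theorem, $p_j$ moves with velocity $-H_j^{-1}\nabla f(p_j,x)$. Hence
\begin{equation}\label{eq:R}
\mathcal R(g_x,h)=\sum_j\dot\pi_j(x)h(p_j)-\sum_j\pi_j\nabla h(p_j)^\top H_j^{-1}\nabla f(p_j,x).
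\end{equation}

\textbf{Step 4: conclusion.} Let $\hat c_n=-\nabla\hat F(\cdot,X_n)$ and $c_n=\hat c_n-g_{x_1}/n$. The drift $c_n$ is independent of $x_1$, so $\E\,\mu_{c_n}(R-\ell(\cdot,x_1))=0$. By exchangeability,
\[
n\gen_n(\alpha,\sigma_n,\infty)=\E\Big[n\,(\mu_{\hat c_n}-\mu_{c_n})\big(R-\ell(\cdot,x_1)\big)\Big].
\]
Both drifts lie in $\U$ outside an event of probability $Ce^{-n/C}$, whose contribution vanishes. When they lie in $\U$, the integrand is bounded by a constant. Almost surely, they are eventually in $\U$ and converge to $b$ in $C^1_{\rm loc}$. By \eqref{eq:resp}, the limit is $\E\,\mathcal R(g_x,R-\ell(\cdot,x))$. This equals \eqref{eq:Gamma}, by \eqref{eq:R} and $\E\nabla f(p_j,x)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Fix $N\ge1$, numbers $g_0,\dots,g_N$, a scale $M>3$, and $u=1/3$. Let $F$ be smooth and equal to $m\theta^2/2$ outside a compact set. Let its critical points be non-degenerate minima $p_0=0$ and $p_j=M^j$, and non-degenerate maxima $s_j=uM^j$, for $1\le j\le N$. Choose $g\in C_c^\infty(\R)$ with $g=g_j$ near $p_j$ and $g'(s_j)=-M^jF''(s_j)$. Set $f(\theta,x)=F(\theta)+xg(\theta)$.

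Along $F_{x,\epsilon}$ the minima are fixed, and $s_j$ moves with velocity $xM^j$. Viewing $\pi$ as a function of $u$, we get $\tau_j=0$, $\dot\pi_j(x)=x\,\partial_u\pi_j$ and
\[
\Gamma(\alpha)=-\partial_u\sum_{j=0}^Ng_j\pi_j .
\]
The stationary fluxes across $s_j$ balance. After multiplication by $\alpha M^{j\alpha}$, this reads
\[
\sum_{i<j}\pi_i\,(u-p_iM^{-j})^{-\alpha}=\sum_{i\ge j}\pi_i\,(M^{i-j}-u)^{-\alpha},\qquad 1\le j\le N .
\]
As $M\to\infty$, the coefficients and their $u$-derivatives converge uniformly in $\alpha\in I$. The limit system is $u^{-\alpha}\sum_{i<j}\pi_i=(1-u)^{-\alpha}\pi_j$. Together with $\sum_j\pi_j=1$ it is non-singular, and its solution is given by
\[
\sum_{i\le j}\pi_i=y^{N-j},\qquad y=\frac{u^\alpha}{u^\alpha+(1-u)^\alpha}.
\]
By summation by parts, we can choose the $g_j$ so that the limit of $\sum_jg_j\pi_j$ is any polynomial $P(y)$ of degree at most $N$. Therefore, uniformly on $I$,
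\[
\Gamma(\alpha)\to-\tfrac92\,\alpha\,y(1-y)P'(y),\qquad y=(1+2^\alpha)^{-1}.
\]
The map $\alpha\mapsto y$ is injective, and $\alpha y(1-y)>0$ on $I$. Choose $P$ by the Weierstrass theorem, and then take $M$ large. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $\Delta=F(s)-F(p_1)$. With probability tending to one, $\hat F$ is Morse--Smale with the same pattern of exits as $F$, and its second smallest barrier exceeds $\Delta$. We denote its minima, basins and smallest barrier by $\hat p_j$, $\hat\Omega_j$ and $\hat\Delta$. Critical points move by $O_\Prob(n^{-1/2})$, so
\[
\hat\Delta-\Delta=(\hat F-F)(s)-(\hat F-F)(p_1)+O_\Prob(1/n).
\]
Also $\mu_0(\hat\Omega_j)\to\mu_0(\Omega_j)$, since each point of $\Omega_j$ eventually lies in $\hat\Omega_j$. The process $\sqrt n(\hat R-R)$ on $B$ converges to a continuous centered Gaussian process $Z$ \cite[Example 19.7]{vdV}, and its supremum is bounded in $L^2$. Jointly, $\sqrt n(\hat\Delta-\Delta)$ converges to a centered Gaussian variable $U$, which is non-degenerate by the covariance condition. In particular, $\Prob(\hat\Delta=\Delta)\to0$.

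Fix $n$, set $t=e^{\Delta/\sigma^2}$, and let $\sigma\to0$. For every dataset, $\theta_t\in B$ with probability tending to one. Outside a set of datasets whose probability vanishes as $n\to\infty$, Lemma~\ref{lem:FW} gives
\[
\Law(\theta_t)\Rightarrow\sum_j\mu_0(\hat\Omega_j)\delta_{\hat p_j}+1_{\{\hat\Delta<\Delta\}}\,\mu_0(\hat\Omega_1)\,(\delta_{\hat p_2}-\delta_{\hat p_1}).
\]
By Cauchy--Schwarz, the exceptional datasets contribute $o(n^{-1/2})$. Letting $\sigma\to0$ and then $n\to\infty$, we see that every limit point of $\sqrt n\gen_n(2,\sigma,t)$ equals
\[
\mu_0(\Omega_1)\,\E\big[1_{\{U<0\}}(Z(p_1)-Z(p_2))\big]=-\mu_0(\Omega_1)\frac{\Cov(U,Z(p_1)-Z(p_2))}{\sqrt{2\pi\operatorname{Var}U}},
\]
which is not zero. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}

Realize the noise in \eqref{eq:euler} as increments of $\sigma\Lm$, so that each jump takes effect at the end of its step. Let $\Psi$ be the Euler flow driven by $\omega$, and use blocks of $\lceil1/\eta\rceil$ steps. We check each place where continuous time was used.

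\emph{Small jumps.} For $\eta L_1\le1/2$, every step is a diffeomorphism and $\|A_{s,t}^{\pm1}\|\le e^{2L_1(t-s)}$. The integral \eqref{eq:Y} becomes a sum. The proof of Lemma~\ref{lem:noise} is unchanged. By the standard Euler error bound for the flow and its Jacobian, a quiet block is within $C(\delta+\eta)$ of the time-one gradient flow in $C^1(B_{2\rho_0})$. For small $\eta$ and $\delta$, the bounds \eqref{eq:block} hold with $e^{-m}$ replaced by $(1-\eta m)^{\lceil1/\eta\rceil}\le e^{-m}$. These are the only inputs of Lemma~\ref{lem:key}, which thus holds uniformly in $\eta\le\eta_0$.

\emph{Large jumps.} Replace $Q$ by the kernel $Q_\eta$ that adds all large jumps of a step, given that there is at least one. It is $Q$ composed with another convolution. The synchronous bound in Lemma~\ref{lem:jump} holds with $(1-\eta m)^{t/\eta}$ in place of $e^{-mt}$, so parts (i) and (ii) persist. For part (iii), the position before the large jumps of a step has the form \eqref{eq:OU}, plus one independent increment of $\omega$. This increment has bounded moments of all orders, so it preserves the bound $C\bar q$. Moreover, $Q_\eta$ has density at most $C\bar q$, since $q^{*j}\le C^j\bar q$ and the number of jumps has Poisson tails.

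\emph{Renewal.} The one-step kernel is $P=S_\eta(I+\lambda'Q_\eta)$, with $\lambda'=e^{\lambda\eta}-1\le C\lambda\eta$. The kernels $V_k=P^{k-1}S_\eta$ satisfy \eqref{eq:renew}, with sums over $0<s<k\eta$ and with $\lambda'$ in place of $\lambda\,ds$. They therefore satisfy \eqref{eq:duhamel}. Since $P^kh=V_k(h+\lambda'Q_\eta h)$, Theorem~\ref{thm:stab} and Corollary~\ref{cor:gen} follow as before.

\emph{The limit.} The law $\tilde\mu_c=e^{\lambda\eta}\mu_cS_\eta$ is invariant for $Q_\eta T_c$, where $T_c$ now runs $\Psi$ for the time $\eta\lceil v/(\lambda\eta)\rceil$ with $v$ standard exponential. Also $\mu_c(h)=e^{-\lambda\eta}\tilde\mu_c(h+\lambda'Q_\eta h)$. As $\sigma,\eta\to0$, we have $\lambda'\to0$, the chance of a second jump in $Q_\eta$ vanishes, and $\Psi$ tends to the gradient flow on bounded windows. Steps 1 and 2 of the proof of Theorem~\ref{thm:exact} then apply to $\tilde\mu_c$ with the same approximating numbers. They give the same $\mathcal R$, and Step 4 is unchanged. \qed

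\section{Technical Lemmas}

The first two lemmas are deterministic. Let $\Phi$ be the time-one map of the gradient flow of $F$. A \emph{$\delta$-sequence} is a sequence of $C^1$ maps $\Phi_0,\Phi_1,\dots$ of $\R^d$ with $\|\Phi_k-\Phi\|_{C^1(B_{2\rho_0})}\le\delta$. For small $\delta$, these maps send $B$ and $B_{2\rho_0}$ into themselves. Given $w_0=w$, we write $w_{k+1}=\Phi_k(w_k)$ and $A_{k,t}(w)=D\Phi_{t-1}(w_{t-1})\cdots D\Phi_k(w_k)$.

\begin{lemma}\label{lem:L1}
For small $\delta$, we have $\int_B\|A_{0,t}(w)\|\,dw\le C$ for all $\delta$-sequences and all $t$.
\end{lemma}

\begin{proof}
Let $y\in B$, and let $V$ be an injective linear map from a Euclidean space $E$ into $\R^d$. Call $(y,V)$ \emph{good} if there are $\delta,C>0$ such that
\[
\int_U\|A_{0,t}(\psi(u))\|\,du\le C
\]
for all $t$, all $\delta$-sequences, all Borel $U\subset E$, and all $\psi:U\to B(y,\delta)$ with $\Lip(\psi-V)\le\delta$. If $E=\{0\}$, we use counting measure. For small $\delta$, such sets $U$ have bounded diameter.

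Goodness is an open condition on $(y,V)$. It depends on $V$ only through its range, and it passes to larger ranges by Fubini's theorem. If $(\Phi(y),D\Phi(y)V)$ is good, then so is $(y,V)$: replace $\psi$ by $\Phi_0\circ\psi$ and shift the sequence.

Let $p$ be a critical point and $E^u=T_pW^u(p)$. Suppose that $(p,E^u)$ is good. For $y\in W^s(p)\cap B$, the inclination lemma says that the forward images of any complement of $T_yW^s(p)$ converge to $E^u$. Hence
\begin{equation}\label{eq:good}
(y,V)\text{ is good whenever }\operatorname{range}(V)+T_yW^s(p)=\R^d .
\end{equation}
If this holds for every $p$, then $(y,I)$ is good for all $y\in B$, and the lemma follows by compactness. It remains to show that $(p,E^u)$ is good, which we do by induction on $F(p)$. For a minimum this is clear, since all $\Phi_i$ contract a small ball around it. Let $p$ have index $k\ge1$.

\emph{Cones.} Write $v=v^u+v^s$ along $E^u$ and $E^s=(E^u)^\perp$, and let $\mathcal C=\{\|v^s\|\le\|v^u\|\}$. There is $a>1$ such that every matrix $A$ close to $D\Phi(p)=e^{-\nabla^2F(p)}$ satisfies
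\begin{equation}\label{eq:cone}
v\in\mathcal C\ \Rightarrow\ Av\in\mathcal C,\ \|(Av)^u\|\ge a\|v^u\|;\qquad v\notin\mathcal C\ \Rightarrow\ \|(Av)^s\|\le\|v^s\| .
\end{equation}
Fix a small closed ball $O\subset B$ centered at $p$, containing no other critical point. For small $\delta$, \eqref{eq:cone} applies to $D\Phi_i$ on $O$, and by averaging to differences $\Phi_i(w)-\Phi_i(w')$ with $w,w'\in O$.

Let $\psi:U\to B(p,\delta)$ be as in the definition, with $V$ the inclusion of $E^u$. Extend $\psi-V$ to $E^u$ with the same Lipschitz constant. For $w_0=\psi(u)$, set $T_j(u)=(w_j-p)^u$. Let $U_j'$ be the set of $u\in U$ with $w_0,\dots,w_{j-1}\in O$, and let $U_j\subset U_j'$ be the subset where $w_j\notin O$. For $u\in U_j$ we call $w_j$ an \emph{exit point}. Chords of $\psi$ lie in $\mathcal C$. So $T_j$ is injective on $U_j'$, and almost everywhere on $U_j'$ the singular values of $DT_j$ are at least $a^j/2$.

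The iterates of a nonzero vector $v\in A_{0,j}^{-1}E^s$ do not enter $\mathcal C$ up to time $j$, so $\|A_{0,j}v\|\le\|v\|$. This subspace and the range of $D\psi$ are complementary, with angle bounded below. Therefore
\begin{equation}\label{eq:det}
\|A_{0,j}\|\le C\|DT_j\|\le Ca^{-j(k-1)}|\det DT_j|\qquad\text{a.e. on }U_j' .
\end{equation}

\emph{Exit points.} The set $\mathcal E=\{z\notin\operatorname{int}O:\Phi^{-l}(z)\in O\text{ for all }l\ge1\}$ is a compact subset of $W^u(p)\setminus\{p\}$. For $z\in\mathcal E$, the space $T_zW^u(p)$ lies in $\mathcal C$, so it is the range of a map $V_z$ on $E^u$ with $(V_zv)^u=v$. The point $z$ flows to a critical point with a smaller value of $F$. By transversality, the induction hypothesis and \eqref{eq:good}, the pair $(z,V_z)$ is good, say with constant $\delta_z$.

As $\delta\to0$, exit times tend to infinity, so every limit of exit points lies in $\mathcal E$. We claim that, if $\delta$ is small and two exit points $w_j,w_j'$ with the same exit time are close enough to $z$, then
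\begin{equation}\label{eq:chord}
\|w_j-w_j'-V_z(w_j-w_j')^u\|\le\delta_z\|(w_j-w_j')^u\| .
\end{equation}
Otherwise, take a sequence of counterexamples and a limit $e$ of their normalized chords. The chords at all earlier times lie in $\mathcal C$, so $D\Phi^{-l}(z)e\in\mathcal C$ for all $l\ge0$. By \eqref{eq:cone}, these vectors decay exponentially. Hence $e\in T_zW^u(p)$, that is, $e=V_ze^u$. This is a contradiction.

For small $\delta$, finitely many neighborhoods on which \eqref{eq:chord} holds, each inside its ball $B(z,\delta_z)$, thus cover all exit points. On each, the map $T_j(u)\mapsto w_j$ is admissible in the definition of goodness of $(z,V_z)$. For $j\le t$, the area formula and \eqref{eq:det} give
\begin{equation}\label{eq:exit}
\int_{U_j}\|A_{0,t}\|\,du\le Ca^{-j(k-1)}\int_{T_j(U_j)}\|A_{j,t}\|\,dv\le Ca^{-j(k-1)} .
\end{equation}

\emph{Summation.} For $k\ge2$, the bound \eqref{eq:exit} is summable in $j$. For $k=1$, the line $T_zW^u(p)$ is the direction of the flow, which is also tangent to the stable manifold through $z$. Transversality forces that manifold to be open, so $z$ flows to a minimum. Then $\|A_{j,t}\|\le C\gamma^{t-j}$ at all exit points, and the middle term of \eqref{eq:exit} has a bounded sum over $j\le t$. Finally, the points that have not exited by time $t$ contribute at most $C$, by \eqref{eq:det} with $j=t$ and the area formula.
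\end{proof}

The next lemma is a quantitative form of Ma\~n\'e's criterion \cite{Mane}.

\begin{lemma}\label{lem:adj}
For small $\delta$, all $\delta$-sequences, $w\in B$ and $0\le k\le t$, we have $\|A_{k,t}\|\le C(\gamma^k\|A_{0,t}\|+\gamma^{t-k})$.
\end{lemma}

\begin{proof}
Call $(\xi_k)$ an adjoint solution if $\xi_k=D\Phi_k(w_k)^\top\xi_{k+1}$. Along a complete orbit of $\Phi$ in $B$, a bounded adjoint solution vanishes. Indeed, the orbit lies in some $W^u(p)\cap W^s(p')$, and the pairing of $\xi_k$ with a transported tangent vector is constant. So $\xi_0$ is orthogonal to the tangent spaces of both manifolds, and these span $\R^d$.

It follows that there is $N$ such that $\|\xi_0\|\le\frac18(\|\xi_{-N}\|+\|\xi_N\|)$ along all orbit segments of $\Phi$ in $B$. Otherwise, for each $N$ take a counterexample, and let $k_N\in[-N,N]$ maximize $\|\xi_k\|$. If $N-|k_N|$ is unbounded, recenter at $k_N$ along a subsequence. If it is bounded, then $\max_k\|\xi_k\|\le C\|\xi_0\|$. In both cases, normalizing and passing to a limit gives a nonzero bounded adjoint solution along a complete orbit.

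By compactness, for small $\delta$ we get $\|\xi_k\|\le\frac14(\|\xi_{k-N}\|+\|\xi_{k+N}\|)$ for all $\delta$-sequences and $N\le k\le t-N$. The sequences $3^{\pm i}$ satisfy the reverse inequality. On a maximal progression $k_0,k_0+N,\dots,k_0+lN$ in $[0,t]$, the maximum principle therefore gives
\[
\|\xi_{k_0+iN}\|\le3^{-i}\|\xi_{k_0}\|+3^{i-l}\|\xi_{k_0+lN}\|\le C\big(3^{-i}\|\xi_0\|+3^{i-l}\|\xi_t\|\big).
\]
Apply this to $\xi_k=A_{k,t}^\top\xi$ for unit vectors $\xi$.
\end{proof}

\begin{lemma}\label{lem:noise}
Given $\delta$, if $r$ is small enough and then $\sigma$ is small enough, we have
\[
\E\big[(1+\bar\omega_0)^{2d+2};\ \bar\omega_0>\delta\big]\le C\sigma^{d+2\alpha},
\]
and $\Psi_1(w)$ has a density bounded by $C\sigma^{-d}$ for all $w\in\R^d$ and $c\in\U$.
\end{lemma}

\begin{proof}
Let $\beta=\frac{\alpha}{2r}\log\frac1\sigma$. Each coordinate of $\omega$ satisfies $\log\E e^{\beta\omega_1^{(i)}}\le C\sigma^\alpha\beta^2e^{\beta r}\le1$ for small $\sigma$. Doob's inequality gives $\Prob(\bar\omega_0>u)\le Ce^{-\beta u/\sqrt d}$. The first claim follows once $\alpha\delta/(2r\sqrt d)\ge d+2\alpha$.

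For $\sigma\le r/2$, the jumps of $\omega$ hit the shell $2^{-j-1}\sigma<\|z\|\le2^{-j}\sigma$ at a rate proportional to $2^{j\alpha}$ and independent of $\sigma$. Let $j_*\ge0$ be the smallest index of a shell that is hit during $[0,1]$. Then $\E2^{dj_*}\le C$. Condition on $j_*$ and on everything except the value of the first jump in that shell. This value has density at most $C(2^{j_*}/\sigma)^d$. The point $\Psi_1(w)$ is its image under a diffeomorphism with Jacobian determinant bounded below.
\end{proof}

We can now prove the key estimate.

\begin{lemma}\label{lem:key}
If $\delta$, $r$ and $\sigma_0$ are chosen small enough, in this order, then the following hold for $c\in\U$, $\sigma\le\sigma_0$, $\rho\ge\rho_0$ and integers $0\le k\le t$.
\begin{enumerate}
\item[(i)] On $\mathcal Q_t$, we have $\int_{B_\rho}\|A_{k,t}\|\,dw\le C_\rho(\gamma^k+\gamma^{t-k})$.
\item[(ii)] $\int_{B_\rho}\E[\Sigma_{0,t};\mathcal Q_t^c]\,dw\le C_\rho\sigma^{2\alpha}t\exp(C_\rho\sigma^{2\alpha}t)$.
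\item[(iii)] $\int_{\R^d}(1+\|w\|)^{-d-\alpha/2}\,\E\Sigma_{0,t}\,dw\le Ce^{\lambda t/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w_s=\Psi_s(w)$. Variation of constants gives $\|w_{k+s}-e^{-ms}w_k\|\le L+2\bar\omega_k$ for $0\le s\le1$. By \eqref{eq:rho}, a quiet block started outside $B$ stays in the region where $\|Dc+mI\|\le\kappa/2$. Set $M_k=e^\kappa$ if block $k$ is quiet, and $M_k=C(1+\bar\omega_k)$ with $C$ large otherwise. Then
\begin{equation}\label{eq:block}
\|w_{k+1}\|\le e^{-m}M_k\max(\|w_k\|,\rho_0),\qquad \|(e^mA_{k,k+1})^{\pm1}\|\le M_k\ \text{ if }w_k\notin B .
\end{equation}
The $M_k\ge1$ are i.i.d. By Lemma~\ref{lem:noise} and the choice of $\kappa$, we have $\E M_k^{2d+2}\le e^{\alpha m/8}$ for small $\sigma$. Let $\Pi_j=M_0\cdots M_{j-1}$.

(i) By Gronwall's inequality, the maps of quiet blocks form a $C\delta$-sequence. For $\rho=\rho_0$, combine Lemmas~\ref{lem:L1} and~\ref{lem:adj}. For larger $\rho$, a bounded number of quiet blocks maps $B_\rho$ injectively into $B$, with bounded distortion. A change of variables finishes the proof.

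(ii) Constants in this part may depend on $\rho$. Let $a_t=\int_{B_\rho}\E\Sigma_{0,t}\,dw$ and $\bar a_t=\max_{i\le t}a_i$. Start from $y\in B_\rho$, let $\mathcal N$ be the event that block $0$ is loud, and let $\tau=\min\{j\ge2:w_j\in B_\rho\}$. On $\{\tau>j\}$, \eqref{eq:block} gives $\Sigma_{0,j}\le C(j+1)\Pi_j$ and $1\le Ce^{-mj}\Pi_j$. For $j\ge1$, Lemma~\ref{lem:noise} then yields
\[
\E[\Sigma_{0,j};\,\mathcal N,\,\tau>j]\le C(j+1)e^{-mj}\,\E[\Pi_j^2;\mathcal N]\le C\sigma^{d+2\alpha}e^{-mj/2}.
\]
On $\{\tau=j+1\le s\}$ we have $\Sigma_{0,s}\le C\Sigma_{0,j}\Sigma_{j+1,s}$. Given the first $j$ blocks, $w_{j+1}$ has density at most $C\sigma^{-d}$. So the conditional mean of $\Sigma_{j+1,s}1_{\{w_{j+1}\in B_\rho\}}$ is at most $C\sigma^{-d}a_{s-j-1}$. Summing over $j$ and adding the event $\{\tau>s\}$, we get
\[
\sup_{y\in B_\rho}\E[\Sigma_{0,s}(y);\mathcal N]\le C\sigma^{2\alpha}\bar a_{s-1},\qquad s\ge1 .
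\]
Now split $\mathcal Q_t^c$ according to the first loud block $k$. Quiet blocks preserve $B_\rho$, and $\int_{B_\rho}\Sigma_{0,k}\,dw\le C$ on $\mathcal Q_k$ by (i). By submultiplicativity and independence of the blocks,
\[
\int_{B_\rho}\E[\Sigma_{0,t};\mathcal Q_t^c]\,dw\le C\sigma^{2\alpha}\sum_{s<t}\bar a_s .
\]
Together with (i), this gives $\bar a_t\le C+C\sigma^{2\alpha}\sum_{s<t}\bar a_s$. Hence $\bar a_t\le C\exp(C\sigma^{2\alpha}t)$, and (ii) follows.

(iii) Take $\rho=\rho_0$ above, and let $\tau$ now be the first integer time in $B$. The points of $B$ contribute at most $a_t$. On $\{\tau>j\}$, \eqref{eq:block} gives
\[
\|w\|\ge\rho_0e^{mj}/\Pi_j,\qquad \Sigma_{0,j+1}\le(j+2)\Pi_{j+1},\qquad|\det A_{0,j+1}|\ge e^{-dm(j+1)}\Pi_{j+1}^{-d}.
\]
It follows that
\[
(1+\|w\|)^{-d-\alpha/2}\,\Sigma_{0,j+1}\le C(j+2)\,e^{-\alpha mj/2}\,\Pi_{j+1}^{2d+2}\,|\det A_{0,j+1}| .
\]
Change variables from $w$ to $w_{j+1}$, for each realization of the noise. The event $\{\tau=j+1\le t\}$ then contributes at most $C(j+2)e^{-3\alpha mj/8}a_{t-j-1}$. On $\{\tau>t\}$ we have $\|w\|\ge\rho_0e^{mt}/\Pi_t$, so this event contributes at most $C(t+1)e^{-\alpha mt/2}\E\Pi_t^2\le C$. The total is at most $C\exp(C\sigma^{2\alpha}t)$. Finally, $C\sigma^{2\alpha}\le\lambda/2$ for small $\sigma$.
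\end{proof}

\begin{lemma}\label{lem:jump}
Fix $r$. The following hold uniformly over $\sigma\in(0,1]$, Lipschitz drifts $-m\theta+c_0$ with $\|c_0\|_\infty\le L$, and bounded measurable $\phi$.
\begin{enumerate}
\item[(i)] $\Lip(Q\phi)\le C[\phi]$, $[Q\phi]\le[\phi]$ and $[\phi\circ\Psi_t]\le[\phi]$.
\item[(ii)] $[Q(\phi\circ\Psi_t)]\le\gamma[\phi]$ for $t\ge t_0:=m^{-1}\log3$, and $[P_t\phi]\le Ce^{-\lambda t/C}[\phi]$ for all $t$.
\item[(iii)] There is a unique invariant law $\mu$, and $|\mu_0P_t(\phi)-\mu(\phi)|\le Ce^{-\lambda t/C}\|\phi\|_\infty$. The laws $\mu_0P_t$ and $\mu$ have moments of order $\alpha/2$ bounded by $C$. The laws $\mu_0P_tQ$ and $\mu Q$ have densities at most $C\bar q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=4L/m$.

(i) We have $\nabla Q\phi(w)=-\int(\phi(w+z)-\phi(w))\nabla q(z)dz$. The difference is at most $(1+\|z\|/D)[\phi]$, and $\|\nabla q(z)\|\le C(1+\|z\|)^{-d-\alpha-1}$. This gives the first bound. The second is immediate, and the third follows from
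\[
\|\Psi_tw-\Psi_tw'\|\le e^{-mt}\|w-w'\|+(1-e^{-mt})D/2 .
\]

(ii) We use the refined basic coupling of \cite{LW}. Let $e=w-w'$ with $\|e\|\le D$, and fix a unit ball $O$ far from the origin. There is $\epsilon_0>0$, independent of $e$, such that $q$ dominates $\epsilon_0$ times the sum of the uniform densities on $O$ and $O+e$. Couple two jumps $Z,Z'$ as follows. With probability $\epsilon_0$, $Z$ is uniform on $O$ and $Z'=Z+e$. With probability $\epsilon_0$, $Z$ is uniform on $O+e$ and $Z'=Z-e$. Otherwise $Z'=Z$.

The distance between $w+Z$ and $w'+Z'$ is then $0$, at most $2D$, or at most $D$, respectively. For $t\ge t_0$, the flow reduces a distance $2D$ to at most $D$. This gives the first claim with $\gamma=1-\epsilon_0$.

For the second claim, condition on the times of the large jumps, and divide time into intervals of length $2t_0$. Independently, each has a large jump in its first half and none in its second half with probability at least $\lambda/C$. Each such interval contributes a factor $\gamma$, and nothing increases the seminorm.

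(iii) Variation of constants gives
\begin{equation}\label{eq:OU}
\theta_t=a_t\theta_0+s_tV+\zeta_t,\qquad 0\le a_t\le1,\quad 0\le s_t\le C,\quad\|\zeta_t\|\le L/m,
\end{equation}
where $V\sim\Lm_1$ is independent of $\theta_0$. This gives the moment bound and, by the Feller property, an invariant law that satisfies it. By (ii),
\[
|P_t\phi(w)-P_t\phi(w')|\le C\|\phi\|_\infty\big(e^{-\lambda t/C}(1+\|w-w'\|)\big)^{\alpha/2},
\]
which gives uniqueness and the rate of convergence.

For the densities, note that $\bar q(y+\zeta)\le C\bar q(y)$ for bounded $\zeta$. It thus suffices to show that $\E\bar q(y-sV')\le C\bar q(y)$ whenever $s\le C$ and $V'$ has density at most $C\bar q$, and to apply this to $\theta_0$ and $V$. We may assume $\|y\|\ge1$. On $\{\|sV'\|\le\|y\|/2\}$, the integrand is at most $C\bar q(y)$. On the complement, the density of $sV'$ is at most $Cs^\alpha\|y\|^{-d-\alpha}$, and $\bar q$ is integrable.
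\end{proof}

Finally, we recall the first level of the Freidlin--Wentzell hierarchy of metastable states, in the gradient case.

\begin{lemma}[{\cite[Chapter 6]{FW}}]\label{lem:FW}
Let $G$ be a $C^3$ Morse--Smale function with $\nabla G(\theta)-m\theta$ bounded and Lipschitz. Suppose that its smallest barrier $\Delta$ belongs to a single exit $(p_1,s)$, leading to $p_2$, and let $\Delta'$ be the next smallest barrier. Let $d\theta=-\nabla G(\theta)dt+\sigma d\mathrm L^2$ start from a point of $\Omega_j$, and let $t=e^{E/\sigma^2}$ with $E\in(0,\Delta')\setminus\{\Delta\}$. As $\sigma\to0$, $\theta_t$ converges in probability to $p_2$ if $j=1$ and $E>\Delta$, and to $p_j$ otherwise.
\end{lemma}

\end{document}
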